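\documentclass[11pt,paper=a4,DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setkomafont{disposition}{\normalfont\bfseries}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
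\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{\Large A Sharp Threshold for the Continuity of Conditional\\ Distributions under Stochastic Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic integrals of deterministic integrands are used as stratification factors in Monte Carlo pricing.
Arandjelović and Cheridito proved that conditioning on such a factor is continuous along rank-preserving sequences of integrands, provided that the integrator has deterministic covariation.
In this paper, we study how far this hypothesis can be relaxed when the spot covariance $c$ of the integrator is random, continuous and positive definite.
We prove that continuity persists, for factors of any dimension, if $c$ is the sum of a continuous local martingale with absolutely continuous covariation and a process of vanishing $2$-variation.
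No Markov property or Malliavin differentiability is required.
We then identify the exact threshold among conditions on a concave modulus of continuity $\omega$ of $c$.
For scalar models and factors with $1/2\le c\le2$ and payoffs bounded by one, the largest possible jump of the explained variance at a nonzero integrand has order $\min\{1,\limsup_{h\downarrow0}\omega(h)^2/h\}$.
Thus continuity can fail for $1/2$-Hölder volatility, although it holds for the rougher paths of Itô processes.
For every Hölder exponent below $1/2$, we construct a model in which the explained-variance ratio of a digital payoff jumps from zero to one.
\end{abstract}

\noindent\textbf{MSC 2020.} Primary 60B10; Secondary 60G44, 60H05, 91G60\\
\textbf{JEL classification.} C15; G13

\section{Introduction}\label{sec:introduction}
Let $G$ be a square-integrable discounted payoff in a model driven by a continuous local martingale $M$.
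A common way to reduce the variance of a Monte Carlo estimate of $\E[G]$ is to stratify along a factor
\begin{equation*}
Y^F=\int_0^1F(t)^\top\dd M_t
\end{equation*}
with a deterministic matrix-valued integrand $F$.
For a factor $Y$, write
\begin{equation*}
m_Y\coloneqq\E[G\mid\sigma(Y)],\qquad \mu_Y\coloneqq\cL(G\mid\sigma(Y)).
\end{equation*}
With proportional allocation and increasingly fine strata, the variance removed per sample tends to the explained variance $\Var(m_Y)$ \citep{ghs99}.
A good integrand usually has to be found numerically, so it matters whether these quantities are stable under small changes of $F$.

\citet[Theorems~3.4 and~3.7]{ac26} prove that $m_{Y^{F_n}}\to m_{Y^F}$ and $\mu_{Y^{F_n}}\to\mu_{Y^F}$ whenever $F_n\to F$ and the Gram matrices of $F_n$ and $F$ eventually have the same rank.
They show that the rank condition cannot be dropped.
Their other hypothesis is that $[M]$ is deterministic.
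It makes the factors jointly Gaussian, and their proof rests on explicit Gaussian conditioning.
It also excludes weighted asset returns under stochastic volatility, for which the integrator is the martingale part of the log-price.
We ask how much randomness in $[M]$ the theorem can tolerate.

The obstruction is that a random variable can store information in its remote digits.
Suppose that a perturbation of the integrand takes tiny, rapidly decreasing values on about $1/h$ consecutive intervals of length $h$.
Each interval then governs one digit of the factor.
A volatility with modulus of continuity $\omega$ can react to the past and bias each of these digits by an amount of order $\omega(h)$.
Together the digits have a signal-to-noise ratio of order $\omega(h)^2/h$.
This suggests that Brownian volatility is a borderline case, which a regularity estimate alone cannot decide.

General criteria for the convergence of conditional expectations are formulated through the generated $\sigma$-fields \citep{fetter77,alonso98} or through convergence of likelihood ratios \citep{goggin94,crimaldi05}.
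In estimation theory, \citet{wu12} study semicontinuity of the minimum mean-square error and its continuity under additive noise.
\citet{domanovitz25} obtain continuity when the perturbed factor is conditionally independent of the target given the limiting factor.
Neither an independent noise component nor such a conditional independence is available in our setting.

A second line of work concerns densities of Itô processes.
For smooth Wiener functionals, Malliavin calculus gives convergence in total variation \citep{bally14}.
For irregular coefficients, \citet{fournier10}, \citet{debussche14}, \citet{bally17} and \citet{romito18} obtain densities by freezing the volatility over a final time step.
In the opposite direction, \citet{fabes81} construct uniformly elliptic diffusions with continuous coefficients and singular transition probabilities.
Our problem requires control along arbitrary $L^2$-convergent sequences of integrands.
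Their remaining Gram matrices $\int_t^1F_n^\top F_n\,\dd s$ may degenerate arbitrarily fast, and at different times in different directions.
We are not aware of an earlier continuity theorem that covers general Itô volatility.

We make three contributions.
Throughout, $\dd[M]_t=c_t\,\dd t$ with $c$ continuous and positive definite.
\begin{enumerate}[label=\Roman*.]
\item We extend both theorems of \citet{ac26}, for every factor dimension and under the same rank condition, to every $c$ that is the sum of a continuous local martingale with absolutely continuous covariation and a process of vanishing $2$-variation (Theorem~\ref{thm:continuity}).
This includes all Itô processes and all processes with modulus of continuity $o(\sqrt h)$.
\item For every concave modulus $\omega$ with $K\coloneqq\limsup_{h\downarrow0}\omega(h)/\sqrt h>0$, we construct a scalar model with $1/2\le c\le2$ and modulus $\omega$ in which continuity fails (Theorem~\ref{thm:counterexample}).
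If $K=\infty$, the payoff is independent of the limiting factor but is asymptotically determined by the approximating factors, whose integrands can be taken to be neural networks.
\item We prove a matching upper bound.
For scalar models and factors with $1/2\le c\le2$, modulus $\omega$ and $|G|\le1$, the largest possible jump of the explained variance at a nonzero integrand has exact order $\min\{1,K^2\}$ (Corollary~\ref{cor:threshold}).
\end{enumerate}

The positive results come from an entropy estimate that is linear in the dimension of the factor and otherwise independent of the integrand.
We apply it to many members of the approximating sequence at once, so that any fixed amount of information becomes negligible.
The closest estimate that we know is due to \citet[Section~2.2]{eldan20}.
It involves the distance of the volatility from a reference volatility, integrated against a weight that is singular at the terminal time, whereas ours is driven by prediction errors.
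To handle leverage, we condition on most of the driving noise, adapting the idea behind the mixing formula of \citet{romano97}.
The counterexample uses lacunary oscillations, as do Riesz products and the examples of \citet{fabes81}.

Section~\ref{sec:setting} describes the setting and gives a criterion for continuity.
Section~\ref{sec:continuity} contains the entropy estimate and the positive results.
Section~\ref{sec:counterexample} constructs the counterexample and derives the threshold.
Section~\ref{sec:conclusion} concludes.

\section{Stratification factors under random covariation}\label{sec:setting}
We work on a filtered probability space $(\Omega,\cF,\mathbb F,\Prob)$ with time set $[0,1]$ under the usual conditions.
Let $M$ be a continuous local martingale in $\R^d$ with $M_0=0$ and $[M]_t=\int_0^tc_s\,\dd s$.
We always assume that $c$ is adapted and has continuous paths in the positive definite matrices.
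We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|_2$ for the norm of $L^2(\Prob)$, and $\mathbb S^d$ for the symmetric $d\times d$ matrices.

Let $\Lambda^2\coloneqq L^2([0,1];\R^d)$.
We regard $F\in(\Lambda^2)^q$ as a function with values in $\R^{d\times q}$, denote its $L^2$-norm by $\|F\|$, and put $\Sigma_F\coloneqq\int_0^1F^\top F\,\dd t$.
If $F_n\to F$, then $Y^{F_n}\to Y^F$ in probability, since the paths of $c$ are bounded.
We call the convergence \emph{rank preserving} if $\operatorname{rank}\Sigma_{F_n}=\operatorname{rank}\Sigma_F$ for all large $n$.
Deterministic covariation reduces to the case $c\equiv I_d$: one changes time deterministically and absorbs the square root of the covariation density into the integrand.

For a continuous path $A$ and an interval $I$, let $v(A;I)$ be the supremum of $\sum_j|A_{u_{j+1}}-A_{u_j}|^2$ over all partitions of $I$.
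Let $v_h(A)$ be the same supremum over the partitions of $[0,1]$ of mesh at most $h$.

\begin{assumption}\label{ass:main}
We have $c=c_0+N+A$ with $N_0=A_0=0$.
Here $N$ is an $\mathbb S^d$-valued continuous local martingale with absolutely continuous quadratic covariation.
The process $A$ is continuous and adapted and has vanishing $2$-variation, that is, $v_h(A)\to0$ almost surely as $h\downarrow0$.
\end{assumption}

\begin{example}
Continuous paths of finite variation and paths with modulus of continuity $o(\sqrt h)$ have vanishing $2$-variation.
Hence every positive definite Itô process satisfies Assumption~\ref{ass:main}.
This covers the martingale part of the log-prices in the Wishart model of \citet[Section~4.2]{ac26}, whose parameters keep the covariance positive definite \citep{bru91}.
It also covers $\dd M_t=\sqrt{c_t}\,\dd W_t$ with $\dd\log c_t=\lambda_t\,\dd W_t$, where $W$ is a single Brownian motion and $\lambda$ is any bounded predictable process.
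In the latter model the volatility need not be Malliavin differentiable, and $M$ has no separate source of noise.
\end{example}

In the next two lemmas, $Y_n\to Y$ in probability are arbitrary random vectors in $\R^q$, and $T_n$ and $T$ denote conditional expectation given $\sigma(Y_n)$ and $\sigma(Y)$.
The first lemma is standard; compare \citet{wu12}.
It shows that the explained variance can only jump upwards, and that its jump measures the failure of convergence.

\begin{lemma}\label{lem:lsc}
We have $T_n\zeta\to\zeta$ in $L^2(\Prob)$ for every $\zeta\in L^2(\sigma(Y))$.
For every $Z\in L^2(\Prob)$,
\begin{equation*}
\Var(T_nZ)-\Var(TZ)=\|T_nZ-TZ\|_2^2+o(1).
\end{equation*}
\end{lemma}

\begin{proof}
If $\zeta=g(Y)$ with $g$ bounded and continuous, then $\|T_n\zeta-\zeta\|_2\le\|g(Y_n)-g(Y)\|_2\to0$.
Such variables are dense in $L^2(\sigma(Y))$, which proves the first claim.
The second follows by expanding the square, since $\E[T_nZ\cdot TZ]=\E[Z\cdot T_nTZ]\to\|TZ\|_2^2$.
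\end{proof}

Remote digits are detected by oscillating test functions.
We say that $(Y_n)$ has \emph{defect at most} $\delta\ge0$ if
\begin{equation}\label{eq:defect}
\limsup_{n\to\infty}\E\bigl[\xi\phi_n(Y_n)-\xi^2\phi_n(Y_n)^2\bigr]\le\delta
\end{equation}
for every random variable $\xi$ with $|\xi|\le1$ and all Borel functions $\phi_n:\R^q\to[-\frac12,\frac12]$ that tend to zero weakly$^*$ in $L^\infty(\R^q)$ with Lebesgue measure.
The property passes to subsequences, as one may take $\phi_n=0$ for the remaining indices.

\begin{lemma}\label{lem:criterion}
If $(Y_n)$ has defect at most $\delta$ and $|Z|\le1$, then $\limsup_n\|T_nZ-TZ\|_2^2\le64\delta$.
\end{lemma}

\begin{proof}
Write $T_nZ=\chi_n(Y_n)$ with $|\chi_n|\le1$.
Pass to a subsequence that realises the upper limit and along which $\chi_n\to\chi$ weakly$^*$, where $\chi$ is Borel and $|\chi|\le1$.
Choose continuous functions $g_l$ with $|g_l|\le1$ that converge to $\chi$ in $L^1(\cN(0,I_q)+\cL(Y))$.
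For fixed $l$ we have $g_l(Y_n)\to g_l(Y)$ in $L^2(\Prob)$.
Hence, if $l(n)\to\infty$ slowly enough, $\psi_n\coloneqq g_{l(n)}$ satisfies
\begin{equation}\label{eq:psi}
\psi_n\to\chi\ \text{weakly}^*,\qquad \psi_n(Y_n)\to\chi(Y)\ \text{in }L^2(\Prob).
\end{equation}
Apply \eqref{eq:defect} with $\xi=(Z-\chi(Y))/2$ and $\phi_n=(\chi_n-\psi_n)/4$, and put $r_n\coloneqq\|\chi_n(Y_n)-\psi_n(Y_n)\|_2$.
By \eqref{eq:psi} and the definition of $\chi_n$, we have $\E[\xi\phi_n(Y_n)]=r_n^2/8+o(1)$, while $\E[\xi^2\phi_n(Y_n)^2]\le r_n^2/16$.
Thus $\limsup_n\|T_nZ-\chi(Y)\|_2\le4\sqrt\delta$.
For $\zeta\coloneqq TZ-\chi(Y)$, Lemma~\ref{lem:lsc} gives
\begin{equation*}
\|\zeta\|_2^2=\E[(Z-\chi(Y))\zeta]=\lim_n\E[(T_nZ-\chi(Y))\zeta]\le4\sqrt\delta\,\|\zeta\|_2.
\end{equation*}
The triangle inequality completes the proof.
\end{proof}

\section{Continuity of conditional distributions}\label{sec:continuity}
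We first work under a bounded version of Assumption~\ref{ass:main}, in which the $2$-variation need not vanish.
For $\beta\ge1$, put $\cK_\beta\coloneqq\{x\in\mathbb S^d:\beta^{-1}I_d\le x\le\beta I_d\}$.
We write $\Pi$ for the metric projection onto this compact convex set; it is $1$-Lipschitz.

\begin{assumption}\label{ass:bounded}
For some $\beta\ge2$, the process $c$ takes values in $\cK_{\beta/2}$, and
\begin{equation*}
c_t=c_0+\int_0^t\lambda_s(\dd M_s)+A_t.
\end{equation*}
Here $\lambda$ is a predictable process of linear maps $\R^d\to\mathbb S^d$ with $\nu\coloneqq\E\int_0^1|\lambda_t|^2\dd t<\infty$, and $A$ is continuous and adapted with $\E[v_1(A)]<\infty$.
\end{assumption}

Under this assumption we set
\begin{equation}\label{eq:estar}
\kappa^2\coloneqq\lim_{h\downarrow0}\E[v_h(A)],\qquad
e_*\coloneqq\inf_{0<\rho\le\beta^{-2}}\bigl(\rho\nu+\rho^{-2}\kappa^2\bigr).
\end{equation}
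Note that $e_*=0$ if $\kappa=0$, whatever the value of $\nu$, and that $e_*=\beta^4\kappa^2$ if $\nu=0$.
In this section, $C$ denotes constants that depend only on $d$ and $\beta$.

We use the following standard properties of the relative entropy $\Ent(P\,\|\,Q)$ on Polish spaces; see \citet[Section~1.4 and Appendix~C]{dupuis97}.
It is jointly convex and weakly lower semicontinuous, and it does not increase under measurable maps.
For bounded measurable $\varphi$,
\begin{equation}\label{eq:dv}
\int\varphi\,\dd P\le\Ent(P\,\|\,Q)+\log\int e^\varphi\,\dd Q.
\end{equation}
If $Q$ has successive conditional laws $Q_i$ and $\mathcal H_i\supseteq\sigma(Z_1,\ldots,Z_{i-1})$, then the chain rule and convexity give
\begin{equation}\label{eq:chain}
\Ent\bigl(\cL(Z_1,\ldots,Z_n)\,\|\,Q\bigr)\le\sum_{i=1}^n\E\Ent\bigl(\cL(Z_i\mid\mathcal H_i)\,\|\,Q_i(\cdot\mid Z_1,\ldots,Z_{i-1})\bigr).
\end{equation}
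If $Z_i$ takes values in a finite set $\cT$ on which $Q_i$ is uniform, the $i$th term is at most $\log|\cT|$.
Finally, for positive definite $V,V'$ put $D(V,V')\coloneqq\Ent(\cN(0,V)\,\|\,\cN(0,V'))$.
The logarithm of a ratio of centred Gaussian densities is quadratic, so every centred $P$ with covariance $V$ satisfies
\begin{equation}\label{eq:pythagoras}
\Ent(P\,\|\,\cN(0,V'))=\Ent(P\,\|\,\cN(0,V))+D(V,V').
\end{equation}

Let $(U,B)$ be an $\mathbb F$-Brownian motion in $\R^d\times\R^d$, and put $\cG_t\coloneqq\cF_t\vee\sigma(U_r:r\le1)$.
Then $B$ is also a Brownian motion for $(\cG_t)$, and integrals against $B$ are taken in this larger filtration.
They agree with the $\mathbb F$-integrals when the integrand is $\mathbb F$-predictable.

\begin{lemma}\label{lem:entropy}
Let $I=[s,s']$, and let $L$, $X'$ and $X''$ be continuous $\mathbb S^d$-valued processes on $I$.
Assume that the whole path of $L$ is $\cG_s$-measurable, that $X'$ is an $\mathbb F$-martingale, that $X''$ is $\mathbb F$-adapted with $X''_s=0$, and that $\mathcal E\coloneqq\E[|X'_{s'}|^2+v(X'';I)]<\infty$.
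Put $\gamma\coloneqq\Pi(L+X'+X'')$.
Then, for every $k\in\mathbb N$ and every $\cG_s$-measurable random element $F$ of $L^2(I;\R^{d\times k})$,
\begin{equation*}
\E\Ent\left(\cL\Bigl(\int_IF^\top\gamma^{1/2}\dd B\Bigm|\cG_s\Bigr)\,\Big\|\,\cN\Bigl(0,\int_IF^\top\Pi(L)F\,\dd t\Bigr)\right)\le16\beta^4k\,\mathcal E.
\end{equation*}
\end{lemma}

\begin{proof}
Fix a partition $s=u_0<\cdots<u_n=s'$.
Write $J_l\coloneqq[u_l,u_{l+1}]$ and $\E_j\coloneqq\E[\,\cdot\mid\cG_{u_j}]$, and abbreviate $\gamma_{u_l}$ to $\gamma_l$, and likewise for the other processes.
We first construct $\cG_s$-measurable variables $\alpha_1,\ldots,\alpha_n\ge0$ such that
\begin{equation}\label{eq:prediction}
\E_0|\gamma_l-\E_j\gamma_l|^2\le\sum_{j<i\le l}\alpha_i\quad(0\le j\le l\le n),
\qquad \E\sum_{i=1}^n\alpha_i\le8\mathcal E.
\end{equation}
Comparing $\E_j\gamma_l$ with the $\cG_{u_j}$-measurable predictor $\Pi(L_l+\E_jX'_l+X''_j)$ gives
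\begin{equation*}
\E_0|\gamma_l-\E_j\gamma_l|^2\le2\E_0|X'_l-\E_jX'_l|^2+2\E_0|X''_l-X''_j|^2.
\end{equation*}
With $w_l\coloneqq v(X'';[s,u_l])$ we have $|X''_l-X''_j|^2\le w_l-w_j$.
With $d_{il}\coloneqq\E_iX'_l-\E_{i-1}X'_l$ we have $\E_0|X'_l-\E_jX'_l|^2=\sum_{j<i\le l}\E_0|d_{il}|^2$.
For $t\le u$, the $\sigma$-field $\cG_t$ is generated by $\mathcal H\coloneqq\cF_t\vee\sigma(U_r:r\le u)\subseteq\cF_u$ and by the increments of $U$ after $u$, which are independent of $\cF_u$.
Hence conditioning on $\cG_t$ and on $\cF_u$, in either order, is conditioning on $\mathcal H$.
It follows that $d_{il}=\E[d_{in}\mid\cF_{u_l}]$ for $l\ge i$, and Doob's inequality yields
\begin{equation*}
\sum_i\E\max_{l\ge i}|d_{il}|^2\le4\sum_i\E|d_{in}|^2\le4\E|X'_{s'}|^2.
\end{equation*}
Thus \eqref{eq:prediction} holds with $\alpha_i\coloneqq2\E_0[\max_{l\ge i}|d_{il}|^2+w_i-w_{i-1}]$.

Next, let $\varepsilon>0$, and let $\zeta\sim\cN(0,I_k)$ be independent of everything else.
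With sums running over $j\le l<n$, define
\begin{gather*}
\Delta_l\coloneqq\int_{J_l}F^\top\gamma_l^{1/2}\dd B,\qquad
R_j\coloneqq\sqrt\varepsilon\,\zeta+\sum_{l\ge j}\Delta_l,\\
V_j\coloneqq\varepsilon I_k+\sum_{l\ge j}\int_{J_l}F^\top(\E_j\gamma_l)F\,\dd t,\qquad
\Gamma_j\coloneqq\varepsilon I_k+\int_{u_j}^{s'}F^\top F\,\dd t.
\end{gather*}
Given $\cG_{u_j}$, the vector $R_j$ is centred with covariance $V_j$, and $\Delta_j$ is centred Gaussian with covariance $V_j-\E_jV_{j+1}$.
Put $H_j\coloneqq\Ent(\cL(R_j\mid\cG_{u_j})\,\|\,\cN(0,V_j))$, so that $H_n=0$.
Compare the conditional law of $(\Delta_j,R_{j+1})$ with $\cN(0,V_j-\E_jV_{j+1})\otimes\cN(0,\E_jV_{j+1})$, and then add the two components.
By \eqref{eq:chain} and \eqref{eq:pythagoras},
\begin{equation}\label{eq:recursion}
H_j\le\E_j\bigl[H_{j+1}+D(V_{j+1},\E_jV_{j+1})\bigr].
\end{equation}

To estimate the Gaussian terms, set $p_{jl}\coloneqq\tr(\Gamma_j^{-1}\int_{J_l}F^\top F\,\dd t)$ for $j\le l<n$.
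These weights are nonnegative, $\cG_s$-measurable and nondecreasing in $j$, and $\sum_{l\ge j}p_{jl}\le k$.
Suppose that $V$ and $V'$ lie between $\beta^{-1}\Gamma_j$ and $\beta\Gamma_j$, and that $V-V'=\sum_{l\ge j}\int_{J_l}F^\top E_lF\,\dd t$ with $E_l\in\mathbb S^d$.
Then
\begin{equation}\label{eq:gaussian}
D(V,V')\le\beta^4\bigl|\Gamma_j^{-1/2}(V-V')\Gamma_j^{-1/2}\bigr|^2\le\beta^4\sum_{l\ge j}p_{jl}|E_l|^2.
\end{equation}
For the first inequality, $2D(V,V')$ is the sum of $x-1-\log x\le(x-1)^2/x$ over the eigenvalues $x\ge\beta^{-2}$ of $V'^{-1/2}VV'^{-1/2}$, and $V'^{-1/2}\Gamma_j^{1/2}$ has operator norm at most $\sqrt\beta$.
For the second, $\mathsf F\coloneqq F\Gamma_j^{-1/2}$ is a contraction from $\R^k$ to $L^2([u_j,s'];\R^d)$.
So $|\mathsf F^*\mathsf E\mathsf F|\le|\mathsf E\mathsf F|$, where $\mathsf E$ is multiplication by $E_l$ on $J_l$.

Put $a_{jl}\coloneqq\E_0|\E_j\gamma_l-\E_{j-1}\gamma_l|^2$.
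By \eqref{eq:prediction}, $\sum_{i=j}^la_{il}\le\sum_{i=j}^l\alpha_i$ for $1\le j\le l$.
Since $p_{jl}$ is nonnegative and nondecreasing in $j$, summation by parts gives $\sum_{j=1}^lp_{jl}a_{jl}\le\sum_{j=1}^lp_{jl}\alpha_j$.
Hence \eqref{eq:recursion} and \eqref{eq:gaussian} imply
\begin{equation*}
H_0\le\beta^4\sum_{1\le j\le l<n}p_{jl}a_{jl}\le\beta^4k\sum_{j=1}^n\alpha_j.
\end{equation*}
Now replace $V_0$ by $V^0\coloneqq\varepsilon I_k+\sum_l\int_{J_l}F^\top\Pi(L_l)F\,\dd t$.
By \eqref{eq:pythagoras} and \eqref{eq:gaussian}, this adds at most $\beta^4k\,\E_0\sup_I|X'+X''|^2$, whose expectation is at most $8\beta^4k\mathcal E$.
Therefore $\E\Ent(\cL(R_0\mid\cG_s)\,\|\,\cN(0,V^0))\le16\beta^4k\mathcal E$.

Finally, let $\varepsilon$ and the mesh tend to zero.
Then $V^0\to\int_IF^\top\Pi(L)F\,\dd t$, and $R_0\to\int_IF^\top\gamma^{1/2}\dd B$ in probability.
Along a subsequence the latter convergence is almost sure, so the conditional laws converge weakly almost surely.
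Lower semicontinuity and Fatou's lemma give the claim.
\end{proof}

We shall apply Lemma~\ref{lem:entropy} on each interval of a fine grid.
If we simply froze $c$ at the grid points, the errors would add up to the quadratic variation of $c$, which is not small.
We therefore split $M$ so that $B$ carries only a fraction $\rho$ of its variance, and condition on the remaining noise $U$.
Most of the fluctuation of $c$ is then known in advance.
The splitting is chosen so that the factor remains an affine functional of the $B$-component.

\begin{proposition}\label{prop:reference}
Let Assumption~\ref{ass:bounded} hold and let $\varepsilon>0$.
On an extension of the filtered space there exist an $\mathbb F$-Brownian motion $(U,B)$, an event $\Omega_0$ with $\Prob(\Omega_0)\ge1-\varepsilon$, a random variable $\Theta$ with values in a finite set $\cT$, a linear map $f\mapsto\overline Y^f$ on $\Lambda^2$, and, for each $\theta\in\cT$, bounded linear maps
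\begin{equation*}
f\mapsto y_\theta^f\in L^2(\sigma(U)),\qquad f\mapsto\widetilde f_\theta\in L^2(\sigma(U);\Lambda^2),
\end{equation*}
with the following properties.
Apply the maps columnwise, let $\widetilde\Theta$ be uniform on $\cT$ and independent of $(U,B)$, and put $\widetilde Y^F\coloneqq y_{\widetilde\Theta}^F+\int_0^1\widetilde F_{\widetilde\Theta}^\top\dd B$.
Then, for all $k\in\mathbb N$ and $F\in(\Lambda^2)^k$:
\begin{enumerate}[(i)]
\item $\overline Y^F=Y^F$ almost surely on $\Omega_0$;
\item if $\Sigma_F$ is positive definite, then $\Prob(\det\Sigma_{\widetilde F_\Theta}=0)\le\varepsilon\|F\|^2/\lambda_{\min}(\Sigma_F)$;
\item $\Ent\bigl(\cL(U,\Theta,\overline Y^F)\,\|\,\cL(U,\widetilde\Theta,\widetilde Y^F)\bigr)\le\log|\cT|+Ck(e_*+\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\rho\in(0,\beta^{-2}]$ with $\rho\nu+\rho^{-2}\kappa^2\le e_*+\varepsilon$, and put $a\coloneqq\sqrt{1-\rho}$.
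Choose a predictable step process $\overline\lambda$ on a dyadic grid, with finitely many values, such that $\E\int_0^1|\lambda-\overline\lambda|^2\dd t\le\rho^2\varepsilon$.
Take a finer dyadic grid of mesh $h$, with intervals $I_i\coloneqq[ih,(i+1)h]$; the mesh will be chosen at the end.
Let $\ell_i$ be the value of $\overline\lambda$ inside $I_i$.
Let $S_i$ be an $\cF_{ih}$-measurable positive definite matrix with finitely many values such that $S_i^2\in\cK_{\beta/2}$ and $|S_i^2-c_{ih}|\le h$.
Put $\Theta_i\coloneqq(S_i,\ell_i)$ and $\Theta\coloneqq(\Theta_i)_i$, and let $\cT$ be the product of the ranges of the $\Theta_i$.
Constants $C'$ may depend on $d$, $\beta$, $\rho$ and $\overline\lambda$, but not on $h$, $k$ or $F$.

\emph{Splitting the noise.}
For $\theta=(S,\ell)$ and $x\in\R^d$, set $\sigma_\theta(x)\coloneqq S+\frac12\ell(x)S^{-1}$.
Then
\begin{equation*}
\sigma_\theta(x)\sigma_\theta(x)^\top=S^2+\ell(x)+Q_\theta(x),\qquad Q_\theta(x)\coloneqq\tfrac14\ell(x)S^{-2}\ell(x).
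\end{equation*}
On $I_i=[s,s']$, define
\begin{equation*}
x_t\coloneqq M_t-M_s,\quad
\widetilde c_t\coloneqq\sigma_{\Theta_i}(x_t)\sigma_{\Theta_i}(x_t)^\top,\quad
\check\gamma_t\coloneqq\widetilde c_t+\rho^{-1}(c_t-\widetilde c_t),\quad
\gamma_t\coloneqq\Pi(\check\gamma_t).
\end{equation*}
We have $c_t-\rho\gamma_t\ge\beta^{-1}I_d$.
Put $b_t\coloneqq a\sigma_{\Theta_i}(x_t)$ if $\check\gamma_t\in\cK_\beta$, and $b_t\coloneqq(c_t-\rho\gamma_t)^{1/2}$ otherwise.
In both cases $b_tb_t^\top+\rho\gamma_t=c_t$.
The $d\times2d$ matrix $c^{-1/2}(b,\sqrt\rho\,\gamma^{1/2})$ thus has orthonormal rows, and we complete it predictably to an orthogonal matrix $O$.
Let $W\coloneqq\int c^{-1/2}\dd M$, let $\overline W$ be an independent Brownian motion in $\R^d$ on an extension, and set $(U,B)\coloneqq\int O^\top\dd(W,\overline W)$.
This is a Brownian motion, and
\begin{equation}\label{eq:split}
\dd M=b\,\dd U+\dd M^B,\qquad \dd M^B\coloneqq\sqrt\rho\,\gamma^{1/2}\dd B.
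\end{equation}

The paths of $M$ and $c$ are uniformly continuous and $\overline\lambda$ is bounded, so $\max_i\sup_{I_i}|\check\gamma-c|\to0$ almost surely as $h\to0$.
Let $\Omega_0$ be the event that this maximum is less than $1/\beta$.
Then $\Prob(\Omega_0)\to1$.
Since $|\check\gamma_t-c_t|<1/\beta$ implies $\check\gamma_t\in\cK_\beta$, we also have $\max_i\sup_{I_i}|b-aS_i|\to0$ almost surely.
This convergence is bounded, because $|b|^2\le\tr c$.

\emph{Representing the factor.}
On $I_i$, let $\overline x$ solve the linear equation
\begin{equation}\label{eq:linear}
\dd\overline x_t=a\sigma_{\Theta_i}(\overline x_t)\,\dd U_t+\dd M^B_t,\qquad\overline x_s=0.
\end{equation}
By \eqref{eq:split}, $x$ solves the same equation until $|\check\gamma-c|$ first reaches $1/\beta$.
Hence $\overline x=x$ on $\Omega_0$, and (i) holds with $\overline Y_i^F\coloneqq\int_{I_i}F^\top\dd\overline x$ and $\overline Y^F\coloneqq\sum_i\overline Y_i^F$.

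For a deterministic $\theta=(S,\ell)$, write $a\sigma_\theta(x)\,\dd U=aS\,\dd U+\sum_{r=1}^dP_rx\,\dd U^r$ with constant matrices $P_r$.
Let $x^\theta$ and the invertible matrix process $\Phi$ solve
\begin{equation*}
\dd x^\theta=a\sigma_\theta(x^\theta)\,\dd U,\quad x_s^\theta=0,\qquad
\dd\Phi=\sum_rP_r\Phi\,\dd U^r,\quad\Phi_s=I_d.
\end{equation*}
Define
\begin{gather*}
y_{\theta,i}^F\coloneqq\int_{I_i}F^\top\dd x^\theta,\qquad
\Psi_t\coloneqq\int_s^tF^\top\dd\Phi,\\
\widehat F_\theta(t)^\top\coloneqq F(t)^\top+(\Psi_{s'}-\Psi_t)\Phi_t^{-1},\qquad
L_\theta(t)\coloneqq S^2+a\,\ell\bigl(S(U_t-U_s)\bigr).
\end{gather*}
All of these depend only on the increments of $U$ on $I_i$.
On the $\cF_s$-measurable event $\{\Theta_i=\theta\}$, the solution of \eqref{eq:linear} is $\overline x=x^\theta+\Phi Z$ with $Z\coloneqq\int_s^\cdot\Phi^{-1}\dd M^B$, because $[U,M^B]=0$.
For the same reason, integration by parts gives $\int_{I_i}(\dd\Psi)Z=\Psi_{s'}Z_{s'}-\int_{I_i}\Psi\,\dd Z$.
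As $\Psi_{s'}$ is $\cG_s$-measurable, we obtain
\begin{equation}\label{eq:affine}
\overline Y_i^F=y_{\Theta_i,i}^F+\sqrt\rho\int_{I_i}\widehat F_{\Theta_i}^\top\gamma^{1/2}\dd B.
\end{equation}
For $\theta=(\theta_i)_i\in\cT$, set $y_\theta^F\coloneqq\sum_iy_{\theta_i,i}^F$.
On $I_i$, set $\widehat F_\theta\coloneqq\widehat F_{\theta_i}$ and $\widetilde F_\theta\coloneqq\sqrt\rho\,\Pi(L_{\theta_i})^{1/2}\widehat F_{\theta_i}$.

We have $(\Psi_{s'}-\Psi_t)\Phi_t^{-1}=\sum_r\int_t^{s'}F(u)^\top P_r\Phi_u\Phi_t^{-1}\dd U_u^r$, and Gronwall's inequality gives $\E|\Phi_u\Phi_t^{-1}|^2+\E|x_u^\theta|^2\le C'$.
By the Itô isometry, the linear maps just defined are bounded, and $\E|\widehat F_\theta(t)-F(t)|^2\le C'\int_{I_i}|F|^2\dd u$ for $t\in I_i$.
Since $\Theta_i$ is independent of the increments of $U$ on $I_i$, it follows that
\begin{equation*}
\E\|\widehat F_\Theta-F\|^2\le C'h\|F\|^2.
\end{equation*}
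If $\Sigma_{\widetilde F_\Theta}$ is singular, then $\widehat F_\Theta$ annihilates a unit vector, and so $\|\widehat F_\Theta-F\|^2\ge\lambda_{\min}(\Sigma_F)$.
Markov's inequality proves (ii) once $C'h\le\varepsilon$.

\emph{Estimating the entropy.}
On $I_i$ we have $\gamma=\Pi(L_{\Theta_i}+X)$, where $X\coloneqq\check\gamma-L_{\Theta_i}$ is given by
\begin{align*}
X_t={}&\ell_i\Bigl(\int_s^t(b-aS_i)\,\dd U+M^B_t-M^B_s\Bigr)-\frac{1-\rho}{\rho}\,Q_{\Theta_i}(x_t)\\
&+\frac1\rho\Bigl(c_s-S_i^2+\int_s^t(\lambda-\overline\lambda)(\dd M)+A_t-A_s\Bigr).
\end{align*}
By Itô's formula, $Q_{\Theta_i}(x)$ is the sum of a martingale with second moment at most $C'h^2$ and a process with total variation at most $C'h$.
Let $X''$ collect the terms of $X$ that come from the latter process and from $A$.
Then $X'\coloneqq X-X''$ is an $\mathbb F$-martingale.
The corresponding quantities $\mathcal E_i$ of Lemma~\ref{lem:entropy} satisfy
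\begin{equation*}
\sum_i\mathcal E_i\le C\,\E\left[\sum_i\int_{I_i}|\overline\lambda|^2\bigl(|b-aS_i|^2+\rho\bigr)\dd t+\frac1{\rho^2}\int_0^1|\lambda-\overline\lambda|^2\dd t+\frac{v_h(A)}{\rho^2}\right]+C'h.
\end{equation*}
As $h\to0$, the term containing $|b-aS_i|^2$ vanishes and $\E[v_h(A)]\to\kappa^2$.
Moreover, $\rho\,\E\int_0^1|\overline\lambda|^2\dd t\le2\rho\nu+2\varepsilon$.
Hence $\sum_i\mathcal E_i\le C(e_*+\varepsilon)$ for small $h$.
We fix such an $h$ with $\Prob(\Omega_0)\ge1-\varepsilon$ and small enough for (ii).
This choice does not involve $k$ or $F$.

Apply \eqref{eq:chain} to $U,\Theta_0,\overline Y_0^F,\Theta_1,\overline Y_1^F,\ldots$, with the law of the corresponding components of $(U,\widetilde\Theta,\widetilde Y^F)$ as reference.
The variable $U$ contributes nothing, and the $\Theta_i$ contribute at most $\log|\cT|$ in total.
For $\overline Y_i^F$ we condition on $\cG_{ih}$.
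Its reference kernel is Gaussian, with mean $y_{\Theta_i,i}^F$ and covariance $\rho\int_{I_i}\widehat F_{\Theta_i}^\top\Pi(L_{\Theta_i})\widehat F_{\Theta_i}\dd t$.
By \eqref{eq:affine} and Lemma~\ref{lem:entropy}, it contributes at most $16\beta^4k\mathcal E_i$.
Adding up the $\overline Y_i^F$ does not increase the entropy, and (iii) follows.
\end{proof}

The term $\log|\cT|$ may be very large, but it does not depend on $k$.
We remove it by stacking many members of the approximating sequence into a single factor.

\begin{lemma}\label{lem:defect}
Let Assumption~\ref{ass:bounded} hold, and let $F_n\to F$ in $(\Lambda^2)^q$ with $\Sigma_F$ positive definite.
Then $(Y^{F_n})$ has defect at most $Cqe_*$.
\end{lemma}

\begin{proof}
Let $\xi$ and $\phi_n$ be as in \eqref{eq:defect}.
By uniform approximation, we may assume that $\xi$ takes values in a finite set $\mathcal X\subset[-1,1]$ containing zero.
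Passing to a subsequence, we may assume that the expectations in \eqref{eq:defect} converge to their upper limit $z$.
Fix $\varepsilon>0$ and apply Proposition~\ref{prop:reference}.
Put
\begin{equation*}
E\coloneqq\{\det\Sigma_{\widetilde F_\Theta}>0\},\qquad
\widetilde E\coloneqq\{\det\Sigma_{\widetilde F_{\widetilde\Theta}}>0\},\qquad
\eta_n\coloneqq\one_{\widetilde E}\,\phi_n(\widetilde Y^{F_n}).
\end{equation*}

We claim that $\eta_n\to0$ weakly in $L^2(\Prob)$.
As in \citet[proof of Theorem~3.4]{ac26}, we test against exponentials.
Let $\mathcal H\coloneqq\sigma(U,\widetilde\Theta)$ and $g\in\Lambda^2$.
Every subsequence has a further subsequence along which the conditional mean and the integrand of $\widetilde Y^{F_n}$ converge almost surely to those of $\widetilde Y^F$.
Given $\mathcal H$, the pair $(\widetilde Y^{F_n},\int g^\top\dd B)$ is Gaussian.
On $\widetilde E$ its first component is eventually non-degenerate, and then
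\begin{equation*}
\E\bigl[\phi_n(\widetilde Y^{F_n})e^{\mathrm i\int g^\top\dd B}\bigm|\mathcal H\bigr]=\int_{\R^q}\phi_n(y)p_n(y)\,\dd y.
\end{equation*}
Here $p_n(y)$ is the conditional density of $\widetilde Y^{F_n}$ at $y$, multiplied by the conditional expectation of the exponential given also $\widetilde Y^{F_n}=y$.
By the Gaussian regression formula and Scheffé's lemma, $p_n$ converges in $L^1(\R^q)$.
The integral therefore tends to zero.
Products of these exponentials with bounded $\mathcal H$-measurable variables are total in $L^2(\mathcal H\vee\sigma(B))$, so dominated convergence proves the claim.

Let $\widetilde\xi$ be uniform on $\mathcal X$ and independent of everything else, and fix $k\in\mathbb N$.
We choose $n_1<\cdots<n_k$ successively so that each of the corresponding expectations in \eqref{eq:defect} is at least $z-1/k$, and
\begin{equation*}
\E\prod_{j=1}^k\bigl(1+\widetilde\xi\eta_{n_j}\bigr)\le2.
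\end{equation*}
This is possible because, by the claim, a new factor with a large index changes the expectation of the product by less than $1/k$.
Put $F^*\coloneqq(F_{n_1},\ldots,F_{n_k})\in(\Lambda^2)^{kq}$.
By \eqref{eq:chain} and Proposition~\ref{prop:reference}(iii),
\begin{equation*}
\Ent\bigl(\cL(U,\Theta,\overline Y^{F^*},\xi\one_{\Omega_0})\,\|\,\cL(U,\widetilde\Theta,\widetilde Y^{F^*},\widetilde\xi)\bigr)\le\log(|\cT||\mathcal X|)+Ckq(e_*+\varepsilon).
\end{equation*}
Now use \eqref{eq:dv} with $\varphi$ equal to the logarithm of the above product.
In view of Proposition~\ref{prop:reference}(i), this gives
\begin{equation*}
\sum_{j=1}^k\E\log\bigl(1+\one_{\Omega_0\cap E}\,\xi\phi_{n_j}(Y^{F_{n_j}})\bigr)\le\log(2|\cT||\mathcal X|)+Ckq(e_*+\varepsilon).
\end{equation*}
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the left-hand side is at least $kz-1-k\Prob((\Omega_0\cap E)^c)$.
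Divide by $k$ and let $k\to\infty$.
With Proposition~\ref{prop:reference}(ii), we obtain
\begin{equation*}
z\le Cq(e_*+\varepsilon)+\varepsilon+\varepsilon\|F\|^2/\lambda_{\min}(\Sigma_F).
\end{equation*}
It remains to let $\varepsilon\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:quantitative}
Let Assumption~\ref{ass:bounded} hold, and let $F_n\to F$ in $(\Lambda^2)^q$ be rank preserving.
There is a constant $C$, depending only on $d$ and $\beta$, such that every random variable $Z$ with $|Z|\le1$ satisfies
\begin{equation*}
\limsup_{n\to\infty}\bigl\|\E[Z\mid\sigma(Y^{F_n})]-\E[Z\mid\sigma(Y^F)]\bigr\|_2^2\le Cqe_*.
\end{equation*}
\end{theorem}

\begin{proof}
We use the reduction of \citet{ac26}.
If $F=0$, then $F_n=0$ eventually.
Otherwise, select columns of $F$ that form a basis of its column span.
For large $n$, the same columns of $F_n$ are linearly independent, and by the rank condition they span the remaining ones.
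Discarding the remaining columns does not change the $\sigma$-fields.
We may thus assume that $\Sigma_F$ is positive definite, and Lemmas~\ref{lem:criterion} and~\ref{lem:defect} apply.
\end{proof}

We now remove the boundedness conditions.
Let $d_{\mathrm{BL}}$ denote the bounded Lipschitz metric, which metrises weak convergence of probability measures on $\R$.

\begin{theorem}\label{thm:continuity}
Let $c$ be continuous and positive definite and satisfy Assumption~\ref{ass:main}.
Let $q\in\mathbb N$, and let $F_n\to F$ in $(\Lambda^2)^q$ be rank preserving.
\begin{enumerate}[(a)]
\item For every $Z\in L^2(\Prob)$, we have $\E[Z\mid\sigma(Y^{F_n})]\to\E[Z\mid\sigma(Y^F)]$ in $L^2(\Prob)$.
\item For every payoff $G$ and $p\in[1,\infty)$, we have $d_{\mathrm{BL}}(\mu_{Y^{F_n}},\mu_{Y^F})\to0$ in $L^p(\Prob)$.
\item If $\Sigma_F$ is positive definite, then $Y^F$ has a Lebesgue density and $\cL(Y^{F_n})\to\cL(Y^F)$ in total variation.
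\end{enumerate}
\end{theorem}

\begin{proof}
As before, we may assume that $\Sigma_F$ is positive definite.
We show that $(Y^{F_n})$ has defect zero.

The Kunita--Watanabe decomposition gives $N=\int\lambda(\dd M)+N^\perp$ with $[N^\perp,M]=0$.
The covariation of $N^\perp$ is absolutely continuous.
Hence, on an extension, $N^\perp$ is a stochastic integral against a Brownian motion $W'$ that is built from $N^\perp$ and independent noise \citep[Theorem~3.4.2]{karatzas91}.
In particular, $[W',M]=0$.
Replace $M$ by $(M,W')$ and $c$ by $\operatorname{diag}(c,I)$, and extend the integrands by zero.
The factors are unchanged, so we may assume that $N=\int\lambda(\dd M)$.
Here $\int_0^1|\lambda|^2\dd t<\infty$ almost surely, since each path of $c$ is uniformly positive definite.

Splitting increments at the points $j/m$ shows that $v_1(A)\le m\,v_{1/m}(A)$, so $v_1(A)<\infty$ almost surely.
The adapted process $t\mapsto v(A;[0,t])$ is then continuous \citep[Proposition~5.8]{friz10}.
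For $\beta>2$, let $\tau$ be the first time at which $c$ is outside the interior of $\cK_{\beta/2}$ or $\int_0^t|\lambda|^2\dd s+v(A;[0,t])\ge\beta$.
Put $\tau=\infty$ if there is no such time.
Let $c^*\coloneqq c_{\cdot\wedge\tau}$ on $\{\tau>0\}$ and $c^*\coloneqq I_d$ on $\{\tau=0\}$.
The martingale $M^*\coloneqq\int(c^*)^{1/2}c^{-1/2}\dd M$ has spot covariance $c^*$ and agrees with $M$ up to time $\tau$.
It satisfies Assumption~\ref{ass:bounded}, with $\kappa=0$ by dominated convergence, and hence with $e_*=0$.
Apply Lemma~\ref{lem:defect} to $M^*$ and $\xi\one_{\{\tau=\infty\}}$.
It shows that the upper limit in \eqref{eq:defect} for the original factors is at most $\Prob(\tau<\infty)$.
This probability tends to zero as $\beta\to\infty$.

Lemma~\ref{lem:criterion} now gives (a) for bounded $Z$, and the general case follows because conditional expectations are contractions.
For (b), apply (a) to $\varphi_j(G)$, where $(\varphi_j)$ is a countable convergence-determining family of bounded continuous functions.
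By a diagonal argument, every subsequence has a further subsequence along which $\mu_{Y^{F_n}}\to\mu_{Y^F}$ weakly almost surely.
Since $d_{\mathrm{BL}}$ is bounded, (b) follows.

For (c), take $\xi=\pm t$ in \eqref{eq:defect} and let $t\downarrow0$.
This shows that $\E[\phi_n(Y^{F_n})]\to0$ for every uniformly bounded sequence of Borel functions that tends to zero weakly$^*$.
Applied to the constant sequence $F_n=F$ and the indicator of a Lebesgue null set, it shows that $Y^F$ has a density.
Now let $\chi_n$ be Borel functions with $|\chi_n|\le1$.
Pass to a subsequence with a weak$^*$ limit $\chi$, and take $\psi_n$ as in \eqref{eq:psi}.
The choice $\phi_n=\chi_n-\psi_n$ gives $\E[\chi_n(Y^{F_n})]\to\E[\chi(Y^F)]$.
Also $\E[\chi_n(Y^F)]\to\E[\chi(Y^F)]$, because $Y^F$ has a density.
As the $\chi_n$ were arbitrary, the laws converge in total variation.
\end{proof}

\begin{remark}
Neural network integrands are dense in $\Lambda^2$, and positive definiteness of $\Sigma_F$ is an open condition.
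The universal approximation result of \citet[Corollary~3.8]{ac26} therefore extends to every model that satisfies Assumption~\ref{ass:main}.
Its assertion about the supremum of the explained variance needs only Lemma~\ref{lem:lsc}, and so it remains true in the counterexamples below.
\end{remark}

\section{Failure of continuity at the critical regularity}\label{sec:counterexample}
In this section $d=q=1$.
A \emph{modulus} is a continuous, nondecreasing and concave function $\omega$ on $[0,1]$ with $\omega(0)=0$.
We say that $c$ has modulus $\omega$ if $|c_t-c_s|\le\omega(|t-s|)$ for all $s,t$ almost surely, and we put
\begin{equation*}
K(\omega)\coloneqq\limsup_{h\downarrow0}\frac{\omega(h)}{\sqrt h}\in[0,\infty].
\end{equation*}

For the construction, let $W$ be a Brownian motion and $\mathbb F$ its augmented filtration.
We call a continuous adapted process $c$ \emph{admissible} if $|c-1|\le1/2$ and $c=1$ on $[0,1/2]$.
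It defines the martingale $M=\int\sqrt c\,\dd W$, whose factors we denote by $Y^g(c)$.
We fix
\begin{equation*}
f\coloneqq\one_{[0,1/4]},\qquad G\coloneqq\operatorname{sign}(M_{1/2}-M_{1/4})=\operatorname{sign}(W_{1/2}-W_{1/4}).
\end{equation*}
This forward-start digital payoff is centred, has variance one, and is independent of $Y^f(c)=W_{1/4}$.
The next lemma writes $G$ into the digits of a nearby factor.
To state it, let
\begin{equation*}
J(x)\coloneqq\max\Bigl\{\Bigl(\frac{x}{8x+42}\Bigr)^2,\ 1-\frac{30000}{x^2}\Bigr\},\qquad x>0.
\end{equation*}

\begin{lemma}\label{lem:encoding}
Let $c^-$ be admissible with $L$-Lipschitz paths.
Let $h\in(0,1/4]$ and $\delta>0$ satisfy $1000Lh\le\delta$ and $|c^--1|+\delta\le1/2$, and put $m\coloneqq\lfloor1/(2h)\rfloor-1$.
For every $\varepsilon>0$ there exist an admissible $c=c^-+\eta$, an integrand $g$ with $\|g-f\|\le\varepsilon$, and a bounded Lipschitz function $\chi$ such that $|\eta|\le\delta$, the paths of $\eta$ are $(2\delta/h)$-Lipschitz, and
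\begin{equation}\label{eq:decode}
\E\bigl[(G-\chi(Y^g(c)))^2\bigr]<1-J(\delta\sqrt m).
\end{equation}
\end{lemma}

\begin{proof}
We begin with an elementary estimate.
Let $\zeta$ be the increment of a continuous martingale over $[u,u']$, and suppose that its quadratic variation $V$ over this interval is bounded.
If $\overline V$ is $\cF_u$-measurable and $|V-\overline V|\le r$ for a constant $r$, then $\E[e^{\mathrm i\zeta+V/2}\mid\cF_u]=1$ implies
\begin{equation}\label{eq:freeze}
\bigl|\E[e^{\mathrm i\zeta}\mid\cF_u]-e^{-\overline V/2}\bigr|
=\bigl|\E\bigl[e^{\mathrm i\zeta}\bigl(1-e^{(V-\overline V)/2}\bigr)\bigm|\cF_u\bigr]\bigr|\le e^{r/2}-1.
\end{equation}

Let $t_j\coloneqq1/2+jh$, and let $R\ge2$ be a parameter that will be taken large with all other quantities fixed.
Put
\begin{equation*}
g\coloneqq f+h^{-1/2}\sum_{j=0}^mR^{-j-1}\one_{(t_j,t_{j+1}]},
\end{equation*}
so that $\|g-f\|\le2/R$.
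Let $\eta=0$ outside $[t_0,t_{m+1}]$.
For $j=0,\ldots,m$, define successively
\begin{equation*}
\vartheta_j\coloneqq R^{j+1}\int_0^{t_j}g\sqrt c\,\dd W,\qquad
\eta_t\coloneqq-\frac{2\delta}{h}\,G\cos(\vartheta_j)\min\{t-t_j,t_{j+1}-t\},\quad t\in[t_j,t_{j+1}].
\end{equation*}
Then $c=c^-+\eta$ is admissible, and $\eta$ obeys the stated bounds.
Put $\zeta_j\coloneqq h^{-1/2}(M_{t_{j+1}}-M_{t_j})$ and $X_j\coloneqq\cos(\vartheta_j+\zeta_j)$.
Since $R^{j+1}Y^g(c)=\vartheta_j+\zeta_j+\sum_{l>j}R^{j-l}\zeta_l$, we have
\begin{equation}\label{eq:digits}
\bigl\|\cos(R^{j+1}Y^g(c))-X_j\bigr\|_2\le2/R.
\end{equation}

Fix $j\in\{1,\ldots,m\}$.
The quadratic variation associated with $\zeta_j$ differs from $c^-_{t_{j-1}}-\frac12\delta G\cos\vartheta_j$ by at most $2Lh$.
By \eqref{eq:freeze},
\begin{equation}\label{eq:bias}
\Bigl|\E[X_j\mid\cF_{t_j}]-\exp\bigl(-\tfrac12c^-_{t_{j-1}}\bigr)\cos(\vartheta_j)\exp\bigl(\tfrac14\delta G\cos\vartheta_j\bigr)\Bigr|\le2Lh\le\frac\delta{500}.
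\end{equation}

We next show that, given $\cF_{t_{j-1}}$, the phase $\vartheta_j$ becomes uniform modulo $2\pi$ as $R\to\infty$.
Let $p\ne0$ be an integer and $u\coloneqq t_j-R^{-3/2}$, which exceeds $t_{j-1}$ for large $R$.
Up to an $\cF_u$-measurable term, $p\vartheta_j$ equals $pRh^{-1/2}(M_{t_j}-M_u)$.
The associated quadratic variation differs from $p^2R^{1/2}h^{-1}c_u$ by at most $p^2h^{-1}(L+2\delta/h)/R$.
As $c_u\ge1/2$, \eqref{eq:freeze} gives $\E[e^{\mathrm ip\vartheta_j}\mid\cF_{t_{j-1}}]\to0$ in $L^\infty(\Prob)$.
By trigonometric approximation, $\E[\varphi(\vartheta_j)\mid\cF_{t_{j-1}}]$ converges in $L^\infty(\Prob)$ to the mean of $\varphi$, for every continuous $2\pi$-periodic $\varphi$.

The sign $G$ is $\cF_{t_{j-1}}$-measurable, and
\begin{equation*}
\frac G{2\pi}\int_0^{2\pi}\cos(y)\,e^{\delta G\cos(y)/4}\,\dd y
=\frac1{2\pi}\int_0^{2\pi}\cos(y)\sinh\bigl(\tfrac14\delta\cos y\bigr)\dd y\in\Bigl[\frac\delta8,\frac\delta4\Bigr].
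\end{equation*}
Together with \eqref{eq:bias} and $e^{-1}\le e^{-c^-/2}\le1$, this shows that, for large $R$,
\begin{equation*}
\frac\delta{24}\le G\,\E[X_j\mid\cF_{t_{j-1}}]\le\frac\delta3,\qquad j=1,\ldots,m.
\end{equation*}
Consequently $\overline X\coloneqq m^{-1}\sum_{j=1}^mX_j$ can be written as $GP+E$, where $\delta/24\le P\le\delta/3$ and $E\coloneqq m^{-1}\sum_j(X_j-\E[X_j\mid\cF_{t_{j-1}}])$.
The summands of $E$ have second moments at most one and are orthogonal to $G$.
Two of them are orthogonal if their indices differ by at least two, because $X_j$ is $\cF_{t_{j+1}}$-measurable.
Hence $\E[GE]=0$ and $\E[E^2]\le3/m$.

Put $x\coloneqq\delta\sqrt m$ and $s\coloneqq\delta/3+\sqrt{3/m}$.
We have $\E[G\overline X]\ge\delta/24$ and $\|\overline X\|_2\le s$, so
\begin{equation*}
\E\Bigl[\Bigl(G-\frac{\delta}{24s^2}\overline X\Bigr)^2\Bigr]\le1-\Bigl(\frac\delta{24s}\Bigr)^2=1-\Bigl(\frac{x}{8x+24\sqrt3}\Bigr)^2.
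\end{equation*}
Alternatively, the truncation of $48\overline X/\delta$ to $[-1,1]$ equals $G$ on $\{|E|\le\delta/48\}$.
By Chebyshev's inequality, its mean-square error is at most $12\cdot48^2/x^2=27648/x^2$.
The smaller of these two bounds is strictly less than $1-J(x)$.
Both estimators are Lipschitz functions of $\overline X$ that do not depend on $R$.
By \eqref{eq:digits}, replacing $\overline X$ with $m^{-1}\sum_{j=1}^m\cos(R^{j+1}Y^g(c))$ yields \eqref{eq:decode} for large $R$.
\end{proof}

We obtain a single model by superposing these perturbations on rapidly decreasing time scales.

\begin{theorem}\label{thm:counterexample}
Let $\omega$ be a modulus with $K\coloneqq K(\omega)>0$, and let $\mathfrak N$ be any dense subset of $\Lambda^2$.
There exist an admissible $c$ with modulus $\omega$ and nonzero integrands $f_n\in\mathfrak N$ with $f_n\to f$ such that $G$ is independent of $Y^f$, while
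\begin{equation*}
\liminf_{n\to\infty}\Var(m_{Y^{f_n}})\ge10^{-6}\min\{1,K^2\}.
\end{equation*}
If $K=\infty$, then $m_{Y^{f_n}}\to G$ in $L^2(\Prob)$.
\end{theorem}

\begin{proof}
Take a sequence $h\downarrow0$ along which $\omega(h)/\sqrt h\to K$.
Along it, $\omega(h)\to0$ and $\omega(h)/h\to\infty$.
We choose a subsequence $(h_n)$ recursively, and write
\begin{equation*}
\delta_n\coloneqq\omega(h_n)/8,\qquad x_n\coloneqq\delta_n\sqrt{\lfloor1/(2h_n)\rfloor-1}.
\end{equation*}
Start with $c^{(0)}\equiv1$, and with $h_1$ such that $h_1\le1/4$ and $0<\delta_1\le1/4$.
At stage $n$, apply Lemma~\ref{lem:encoding} to $c^{(n-1)}$, $h_n$, $\delta_n$ and $\varepsilon=1/n$.
This produces $c^{(n)}=c^{(n-1)}+\eta^{(n)}$, with $L_n$-Lipschitz paths for some constant $L_n$, together with $g_n$ and $\chi_n$.
By the Itô isometry, there is $r_n\in(0,1/n]$ such that
\begin{equation}\label{eq:persist}
\E\bigl[(G-\chi_n(Y^g(c)))^2\bigr]<1-J(x_n)
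\end{equation}
whenever $c$ is admissible, $|c-c^{(n)}|\le r_n$ and $\|g-g_n\|\le r_n$.
Choose $h_{n+1}<h_n$ so small that
\begin{equation*}
\delta_{n+1}\le\tfrac12\min\{\delta_n,r_n\},\qquad
\frac{\delta_{n+1}}{h_{n+1}}\ge\max\Bigl\{\frac{2\delta_n}{h_n},\,1000L_n\Bigr\}.
\end{equation*}
Since $\sum_n\delta_n\le1/2$, the hypotheses of the lemma hold at every stage.

The uniform limit $c\coloneqq1+\sum_n\eta^{(n)}$ is admissible, and $|c-c^{(n)}|\le2\delta_{n+1}\le r_n$.
For $r=|t-s|>0$,
\begin{equation*}
|c_t-c_s|\le\sum_{h_n\le r}2\delta_n+r\sum_{h_n>r}\frac{2\delta_n}{h_n}\le\frac{\omega(r)}2+\frac{\omega(r)}2.
\end{equation*}
Here each sum is at most twice its largest term, and we used that $\omega(h)$ is nondecreasing and $\omega(h)/h$ is nonincreasing.
Thus $c$ has modulus $\omega$.

Choose nonzero $f_n\in\mathfrak N$ with $\|f_n-g_n\|\le r_n$.
Then $f_n\to f$, and \eqref{eq:persist} gives
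\begin{equation*}
\Var(m_{Y^{f_n}})=1-\|G-m_{Y^{f_n}}\|_2^2>J(x_n).
\end{equation*}
Finally, $x_n\to K/(8\sqrt2)$.
The function $J$ is continuous and increasing, it tends to one at infinity, and $J(K/(8\sqrt2))\ge K^2/(128\cdot43^2)$ for $K\le1$.
Both claims follow.
\end{proof}

The sequence in Theorem~\ref{thm:counterexample} is rank preserving, and $\mathfrak N$ may be the class of neural networks used by \citet{ac26}.
To compare the example with Theorem~\ref{thm:quantitative}, define the largest jump
\begin{equation*}
\mathcal J(\omega)\coloneqq\sup\,\limsup_{n\to\infty}\bigl(\Var(m_{Y^{g_n}})-\Var(m_{Y^g})\bigr).
\end{equation*}
The supremum is taken over all scalar models in which $c$ has modulus $\omega$ and $1/2\le c\le2$, all payoffs bounded by one in absolute value, and all sequences $g_n\to g\ne0$ in $\Lambda^2$.

\begin{corollary}\label{cor:threshold}
There is a universal constant $C$ such that, for every modulus $\omega$,
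\begin{equation*}
10^{-6}\min\{1,K(\omega)^2\}\le\mathcal J(\omega)\le C\min\{1,K(\omega)^2\}.
\end{equation*}
Moreover, $\mathcal J(\omega)=1$ if $K(\omega)=\infty$.
The conclusion of Theorem~\ref{thm:continuity}(a) holds for all positive definite $c$ with modulus $\omega$, in all dimensions, if and only if $\omega(h)=o(\sqrt h)$.
\end{corollary}

\begin{proof}
Clearly $\mathcal J(\omega)\le1$.
The lower bound and the case $K(\omega)=\infty$ follow from Theorem~\ref{thm:counterexample}.
If $K(\omega)<\infty$, then $v_h(c)\le\sup_{0<r\le h}\omega(r)^2/r<\infty$.
Assumption~\ref{ass:bounded} therefore holds with $\beta=4$, $\lambda=0$ and $A=c-c_0$, and \eqref{eq:estar} gives $e_*\le256K(\omega)^2$.
Theorem~\ref{thm:quantitative} and Lemma~\ref{lem:lsc} yield the upper bound.
If $K(\omega)=0$, the same estimate of $v_h(c)$ verifies Assumption~\ref{ass:main} in every dimension.
If $K(\omega)>0$, Theorem~\ref{thm:counterexample} provides a counterexample.
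\end{proof}

\begin{remark}
The additional explained variance in Theorem~\ref{thm:counterexample} cannot be realised with fixed strata.
Since $Y^f$ has a density, $\one_{\{Y^{f_n}\in D\}}\to\one_{\{Y^f\in D\}}$ in probability for every interval $D$.
For any fixed finite partition into intervals, the variance removed by proportional stratification along $Y^{f_n}$ therefore tends to zero.
This happens even when the explained-variance ratio tends to one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that the continuity theorems of \citet{ac26} do not require Gaussian factors.
They hold whenever the spot covariance is a positive definite Itô process, and more generally under Assumption~\ref{ass:main}.
Among hypotheses on a modulus of continuity, $o(\sqrt h)$ is necessary and sufficient, and in bounded scalar models we have determined the order of the largest jump.
Brownian paths are not $1/2$-Hölder continuous, so Itô volatilities owe their stability to their martingale structure rather than to their modulus of continuity.

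The counterexample is a worst case within a regularity class, and it does not assert a failure in any particular rough volatility model.
We have also not treated spot covariances that jump, that become singular, or whose martingale part has singular quadratic variation.
It would be interesting to know which of these features are compatible with continuity, and whether the linear dependence on $q$ in Theorem~\ref{thm:quantitative} is optimal.

\end{document}
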